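# The Real Ginibre Ensemble in Several Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix which depends on $d$ parameters and has $d-1$ more rows than columns generically loses rank at isolated points. We study these multiparameter eigenvalues for large centred real Gaussian matrices with a fixed holomorphic block structure. Near every real point where this structure is regular, we derive the scaling limits of all $n$-point densities at distinct points: real, complex and crossed. They depend only on $d$. For $d=1$ they are the Pfaffians of the real Ginibre ensemble. For $d=2$ level repulsion disappears exactly, and the limit is a Poisson process. For $d\ge3$ real eigenvalues attract at short distances. We also prove a law of large numbers for the real eigenvalues in the regular set.

## 1. Introduction

The joint eigenvalue density of Ginibre's real matrices [1] was found by Lehmann and Sommers [2]. The mean densities followed in [3,4], and the correlations in the work of Forrester and Nagao [5], Sommers [6], and Borodin and Sinclair [7]. In [6] the density of complex eigenvalues determines one kernel, and this kernel determines all correlations. The same scaling limits hold for the pencil $G_0+zG_1$ [8] and for matrices with independent entries [9,10].

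All these results concern one spectral parameter. With $d$ parameters one asks where the $(N+d-1)\times N$ matrix
$$G_0+z_1G_1+\dots+z_dG_d \tag{1}$$
has a kernel. Generically there are $\binom{N+d-1}{d}$ such points [11]. Problems of this kind occur in system identification [12] and in enumerative geometry. Integral geometry gives the mean number of real solutions of (1), but we know of no result on the correlations for $d\ge2$. Here we determine them for a general class of Gaussian problems.

Fix $k,r$, finitely many integers $k_s$, and weights $\theta_s>0$. Let $E_{sj}(z)$ be $k\times k_s$ matrices, holomorphic on a domain in $\mathbb C^d$ and real for real $z$. Let $G_{sj}$ be independent $N_s\times N$ matrices with independent centred real Gaussian entries of variance $1/N$. Put
$$A(z)\varphi=\Big(\sum_{j=1}^rG_{sj}\,\varphi\,E_{sj}(z)\Big)_s,\qquad \varphi\in\mathbb C^{N\times k}. \tag{2}$$
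We let $N\to\infty$ along a sequence with $N_s=\theta_sN+O(1)$ and $\sum_sN_sk_s=kN+d-1$. An *eigenvalue* is a point $z$ where $A(z)$ has a kernel.

An *intertwiner* between $z$ and $z'$ is a family of matrices $(h,h_s)$ with $hE_{sj}(z')=E_{sj}(z)h_s$ for all $s,j$. A real point $o$ is *regular* if the following hold.

(a) After a substitution $E_{sj}\to hE_{sj}h_s$ with real invertible $h,h_s$, the matrices at $o$ are *balanced*: $\sum_jE_{sj}^TE_{sj}=1$ and $\sum_{s,j}\theta_sE_{sj}E_{sj}^T=1$.

(b) Every intertwiner of $o$ with itself is scalar.

(c) For the balanced matrices, the following quadratic form is positive definite:
$$|\xi|_o^2=\min_{h,h_s}\sum_{s,j}\theta_s\|\partial_\xi E_{sj}+hE_{sj}-E_{sj}h_s\|^2 . \tag{3}$$

Norms are Hilbert–Schmidt norms. Write the eigenvalues as $o+u/\sqrt N$, with $u$ expressed in a real basis orthonormal for (3). Let $R_n(u_1,\dots,u_n)$ be their $n$-point density, with respect to Lebesgue measure on $\mathbb R^d$ for real arguments and on $\mathbb C^d$ for nonreal ones. A tuple is *admissible* if the $u_i$ and the conjugates of the nonreal $u_i$ are all distinct.

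**Theorem 1.** *At a regular point, $R_n$ converges to a limit $\rho_n$ which depends only on $d$. The convergence is locally uniform on admissible tuples of each type. If the arguments are distributed over several regular points with no nonzero intertwiners between them, the limit is the product of the separate limits.*

The limit is the finite-dimensional integral (19) below.

**Theorem 2.** *(i) The real and complex 1-point densities, with $y=\operatorname{Im}u$, are*
$$\rho_1^R=(2\pi)^{-d/2},\qquad \rho_1^C(u)=\frac{4|y|^2}{\pi^d}\int_1^\infty t^{d-1}e^{-2|y|^2(t^2-1)}\,dt. \tag{4}$$

*(ii) For $d=1$ the $\rho_n$ are the bulk correlations of the real Ginibre ensemble at the real axis.*

*(iii) For $d=2$, with $n_R$ real and $n_C$ nonreal arguments,*
$$\rho_n=(2\pi)^{-n_R}\,\pi^{-2n_C}. \tag{5}$$
*At a regular point the rescaled real eigenvalues and conjugate pairs converge in law, on the disjoint union of $\mathbb R^2$ and $(\mathbb C^2\setminus\mathbb R^2)/\text{conjugation}$, to independent Poisson processes of intensities $1/2\pi$ and $1/\pi^2$.*

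*(iv) For every $d$ and two real points at distance $\delta$, we have $\rho_2\asymp(1+1/\delta)^{d-2}$, with constants depending only on $d$.*

**Theorem 3.** *The regular points form an open subset of $\mathbb R^d$. Let $\mathrm{vol}$ be the volume of the metric (3). For continuous $\phi$ with compact support in this set,*
$$N^{-d/2}\sum_{x\ \text{real eigenvalue}}\phi(x)\longrightarrow(2\pi)^{-d/2}\int\phi\,d\mathrm{vol}\qquad\text{in }L^1 .$$

For $k=k_1=1$ and one block, the entries of $A(z)$ are independent copies of a Gaussian function $\sum_jg_jE_j(z)$. A real point is then regular whenever $z\mapsto[E_1:\dots:E_r]$ is an immersion there. This covers (1) and matrix polynomials of fixed degree.

For $r=1$, let the $E_s(z)$ be bases of subspaces of $\mathbb C^k$, and let $z$ be coordinates on the moduli space of such configurations. The eigenvalues are then the moduli of the solutions of a Schubert problem: find the $k$-planes which meet each random subspace $\ker G_s$ in dimension $k_s$. Stable real configurations are regular by the Kempf–Ness theorem [13,14]. For example, each line meeting five random real $3j$-planes in $\mathbb P^{5j+1}$ carries two cross-ratios. As $j\to\infty$ these have Poisson statistics near every configuration of five distinct real points. Mean numbers of real solutions, for conditions of codimension one, were studied in [15,16].

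The closest analogues of our results concern common zeros of $d$ scalar Gaussian polynomials [17,18]. There too repulsion turns into attraction as $d$ grows, but the limit for $d=2$ is not Poisson.

Several of our tools are borrowed. Kac–Rice formulas for eigenvalues appear in [19], and Grassmann averages of real determinants in [20,21]. The device $|J|=J^2/|J|$ is used in [22,10]. The convex function (9) is that of Kempf and Ness. The new steps are an exact cancellation which removes the block structure, and a duality which reduces $d=2$ to a problem with exactly one solution.

## 2. Local structure

Stack the $E_{sj}$ into a $kr\times k_s$ matrix $E_s$, and put the $G_{sj}$ side by side to form $G_s$. A matrix with $k$ columns acts on each layer of $E_s$, so that $A(z)\varphi=(G_s\varphi E_s(z))_s$. We write
$$\langle EQE'^T\rangle=\sum_jE_jQE_j'^T,\qquad \operatorname{vol}B=\det(B^*B)^{1/2},\qquad D=kN.$$
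The constants $C,c>0$ may change from line to line.

A substitution $E_s(z)\to h(z)E_s(z)h_s(z)$ does not move the eigenvalues. Take a regular point as origin, with orthonormal coordinates. Choose $h(z),h_s(z)$ affine, so that afterwards the minimum in (3) is attained at zero. Then multiply on the right by $(E_s(0)^TE_s(z))^{-1}$. Omitting the argument $0$, we obtain
$$\begin{gathered}E_s^TE_s(z)=1,\qquad \sum_s\theta_s\langle E_sE_s^T\rangle=1,\\ \sum_s\theta_s\langle\partial_aE_s\,E_s^T\rangle=0,\qquad \sum_s\theta_s\operatorname{tr}\partial_aE_s^T\partial_bE_s=\delta_{ab}.\end{gathered} \tag{6}$$

Write $h=\alpha+h^\circ$ and $h_s=\alpha+h_s^\circ$, with $\alpha$ scalar and $\operatorname{tr}h^\circ=0$. By (b) and (c), the map $(h^\circ,h_s^\circ,\xi)\mapsto(h^\circ E_s-E_sh_s^\circ+\partial_\xi E_s)_s$ is injective. By Taylor's formula, for small $z,z'$ and with $\xi=0$ unless $z=z'$,
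$$\|h^\circ\|+\sum_s\|h_s^\circ\|+|\alpha(z'-z)+\xi|\le C\sum_s\|hE_s(z')+\partial_\xi E_s(z')-E_s(z)h_s\|. \tag{7}$$
If instead $z,z'$ lie near two points without intertwiners and $\xi=0$, the right side bounds all of $(h,h_s)$.

Take regular base points $o_1,\dots,o_m$, any two of which are equal or have no intertwiner. Indices with the same base point form a *cluster*. Let $\mathfrak a$ be the algebra of $m\times m$ matrices which are block diagonal with respect to the clusters. Its elements act on larger spaces after tensoring with an identity. Put $K=mk$. A $K\times K$ matrix is *soft* if it lies in $\mathfrak a\otimes1_k$, and *hard* if it is orthogonal to this space.

With $\mathbf E_s=\bigoplus_lE_s(o_l)$ define
$$Th=\sum_s\theta_s\langle\mathbf E_s(\mathbf E_s^Th\mathbf E_s)\mathbf E_s^T\rangle .$$
By (6),
$$\operatorname{tr}h^*(1-T)h=\sum_s\theta_s\|(1-\mathbf E_s\mathbf E_s^T)h\mathbf E_s\|^2. \tag{8}$$
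Thus $0\le T\le1$, and the fixed space of $T$ consists of the soft matrices. Moreover $T$ commutes with transposition and with multiplication by $\mathfrak a$ on either side. Let $\Delta_+$ and $\Delta_-$ be the determinants of $1-T$ on the symmetric and antisymmetric hard matrices.

For positive Hermitian $k\times k$ matrices $\Gamma$, consider the scale invariant function
$$f_z(\Gamma)=\sum_s\theta_s\log\det\big(E_s(z)^*\Gamma E_s(z)\big)-\log\det\Gamma. \tag{9}$$
By the Cauchy–Binet formula, $f_z(e^{tH})$ is convex in $t$. At $H=0$ the function $f_z(e^H)$ is nonnegative and has gradient $O(|z|)$. Its Hessian there is (8) with $m=1$, up to $O(|z|)$. Hence, for small $z$ and traceless Hermitian $H$,
$$f_z(e^H)\ge c\min(\|H\|^2,\|H\|)-C|z|^2. \tag{10}$$
So $f_z$ has a unique nondegenerate minimum up to scale, which is real for real $z$. The critical point equation says that $\Gamma^{1/2}E_s(z)(E_s(z)^*\Gamma E_s(z))^{-1/2}$ is balanced, with adjoints in place of transposes.

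Together with (7), this shows that nearby real points are regular and that their normal forms (6) can be chosen continuously. The estimates below are therefore locally uniform in the base points, for a fixed division into clusters.

**Lemma 1.** *Fix $n$. For large $N$, almost surely, every eigenvalue near the base points has a one-dimensional kernel. For any conjugation invariant set of at most $2n$ such eigenvalues, the kernel vectors placed side by side have full column rank.*

*Proof.* At each eigenvalue of the set choose one or two independent kernel vectors, compatibly with conjugation. Let $\Phi$ be the resulting matrix and $\mathcal E_s$ the corresponding direct sum of the $E_s(z)$.

The ranges of $\Phi$ and $\Phi\mathcal E_s$ are defined over $\mathbb R$. Call their dimensions $j$ and $j_s$. These ranges depend on at most $jN+C$ parameters, and $G_s\Phi\mathcal E_s=0$ imposes $\sum N_sj_s$ linear conditions on $G$. For large $N$ this forces $\sum\theta_sj_s\le j$ almost surely. Equivalently,
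$$\sum_s\theta_s\dim\ker\Phi\mathcal E_s\ge\dim\ker\Phi .$$

Balance each summand, and let $P$ be the orthogonal projector onto $\ker\Phi$. Then $\dim\ker\Phi\mathcal E_s\le\operatorname{tr}\mathcal E_s^*P\mathcal E_s$, and the weighted sum of the right sides is $\operatorname{tr}P$. So equality holds for each $s$. This means $P\mathcal E_s=\mathcal E_sP_s$, where $P_s$ projects onto $\ker\Phi\mathcal E_s$. By (7), $P$ has scalar blocks and connects only equal eigenvalues. Since $\Phi P=0$ and the chosen vectors at each eigenvalue are independent, $P=0$.

A kernel of dimension at least two now imposes $2(D+d-1)$ independent conditions, against $2(D-2)+d$ parameters. Both numbers double at a nonreal point. This event therefore has probability zero. ∎

## 3. A Pfaffian average

Let $m=2n$, with all clusters of even size. Let $z_l=v_l/\sqrt N$ in the coordinates at $o_l$, with bounded $v_l\in\mathbb C^d$, not necessarily distinct. Put $V_a=\operatorname{diag}(v_{la})$.

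Let $A'$ be defined as in (2), but with $N-K$ columns in each $G_{sj}$. It is completed to a square matrix by $L=Kk+d-1$ further columns. Let $dq$ be the invariant probability measure on the antisymmetric unitary matrices in $\mathfrak a$.

Finally let $\kappa(D)=\mathbb E|\operatorname{Pf}q|^{2D}$, for a complex Gaussian antisymmetric $q\in\mathfrak a$ with entries of variance $1/D$. This is a product over clusters. For one cluster, Laplace's method gives
$$\kappa(D)\sim\kappa_nD^{m(m-1)/4}e^{-nD},\qquad\kappa_n>0,\quad\kappa_1=\sqrt{2\pi}. \tag{11}$$

**Lemma 2.** *Uniformly in deterministic complex matrices $C_l$ with $L$ columns,*
$$\frac{\mathbb E\prod_{l=1}^m\det[C_l|A'(z_l)]}{\kappa(D)}=\pm\Delta_-^{-1/2}\int dq\;e^{\frac12\sum_a\operatorname{tr}q^{-1}V_aqV_a}\,\frac{\operatorname{Pf}(q_{ll'}C_l^TC_{l'})}{(\operatorname{Pf}q)^L}+o(1)\prod_l\operatorname{vol}C_l .$$
*The sign depends only on the dimensions.*

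*Proof.* We may assume that each $C_l$ has orthonormal columns. Write the determinants as Grassmann integrals. The random part of the exponent is $\sum_s\operatorname{tr}\zeta_s^TG_s\chi\mathbf E_s(z)$. Here $\mathbf E_s(z)=\bigoplus_lE_s(z_l)$, and $\zeta_s,\chi$ are Grassmann matrices of sizes $N_s\times mk_s$ and $(N-K)\times K$. Averaging over $G$ gives
$$\exp\Big(-\frac1N\sum_s\sum_{\alpha<\beta}\big(\mathbf E_s(z)^T\chi^T\chi\,\mathbf E_s(z)\big)_{\alpha\beta}(\zeta_s^T\zeta_s)_{\alpha\beta}\Big).$$

Decouple this with complex antisymmetric matrices $Q_s$ of Gaussian weight $e^{-N\|Q\|^2/2}$, where $\|Q\|^2=\sum\theta_s\|Q_s\|^2$. Integrating out the Grassmann variables, the expectation becomes
$$\pm\,\mathbb E_Q\Big[(\operatorname{Pf}WQ)^{N-K}\prod_s(\operatorname{Pf}\bar Q_s)^{N_s}\operatorname{Pf}(\mathbf C^T\bar{\mathbf Q}^{-1}\mathbf C)\Big], \tag{12}$$
where
$$WQ=\sum_s\theta_s\langle\mathbf E_s(z)Q_s\mathbf E_s(z)^T\rangle,\qquad\mathbf C=\bigoplus_lC_l,\qquad\mathbf Q=\bigoplus_s1_{N_s}\otimes Q_s .$$

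Call $Q$ soft if $Q_s=q\otimes1$ for a common $q\in\mathfrak a$. Let $Q^h$ be the component orthogonal to the soft space. Expand $W=W_0+N^{-1/2}W_1+N^{-1}W_2+\cdots$. Then $W_0W_0^*=T$, so $W_0$ is isometric on soft $Q$ and contracts the complement strictly into the hard matrices. By (6), $W_1$ vanishes on soft $Q$ and has hard range, and
$$\operatorname{tr}q^{-1}W_2(q\otimes1)=\sum_a\operatorname{tr}q^{-1}V_aqV_a .$$
In particular $\|WQ\|^2\le(1+C/N)\|Q\|^2-c\|Q^h\|^2$.

For an antisymmetric $j\times j$ matrix $B$ with singular values $b_i$,
$$4\log|\operatorname{Pf}B|\le\|B\|^2-j-\sum_i(b_i-1)^2 .$$
The last Pfaffian in (12) has fixed size, so it is at most $C(1+\|Q\|)^C\prod_s|\operatorname{Pf}Q_s|^{-C}$. Hence the integrand of (12), times $e^{-N\|Q\|^2/2}$, is bounded by
$$Ce^{-nD}\exp\big(-cN\operatorname{dist}(Q,\mathcal Q)^2\big),$$
where $\mathcal Q$ is the compact manifold of soft unitary $Q$. With the Gaussian normalisation, this bound has integral $O(\kappa(D))$. We may therefore expand at distance $O(N^{-1/2})$ from $\mathcal Q$.

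Put $Q^h=Z/\sqrt N$. The powers of Pfaffians in (12) become, up to sign,
$$\frac{|\operatorname{Pf}q|^{2D}}{(\operatorname{Pf}q)^{L}}\exp\Big(\tfrac12\sum_a\operatorname{tr}q^{-1}V_aqV_a-\tfrac14\operatorname{tr}(q^{-1}W_0Z)^2-\tfrac14\sum_s\theta_s\operatorname{tr}(\bar q^{-1}\bar Z_s)^2+o(1)\Big).$$
The factor $|\operatorname{Pf}q|^{2D}$ turns the soft Gaussian measure into $\kappa(D)\,dq$ in the limit. For unitary antisymmetric $q$ we have $\bar q^{-1}=-q$, which gives the last Pfaffian its stated form.

The antiunitary involution $Z\mapsto qZ^*q$ commutes with $W_0$ and $W_0^*$. We can thus diagonalise $W_0^*W_0$ in an orthonormal basis for which $q^{-1}Z$ is Hermitian. An eigenvalue $t<1$ contributes
$$\frac1{2\pi}\int_{\mathbb C}e^{-t\omega^2/4-\bar\omega^2/4-|\omega|^2/2}\,d^2\omega=(1-t)^{-1/2}.$$
The product of these factors is $\Delta_-^{-1/2}$. ∎

## 4. $n$-point densities

We now prove Theorem 1. The point $z_i=u_i/\sqrt N$ receives the two indices $2i-1,2i$, with $v_{2i-1}=u_i$ and $v_{2i}=\bar u_i$. We display the powers and constants arising from soft variables for one cluster. For several clusters they are multiplied, while the hard variables are treated all at once.

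*An exact formula.* Apply the Kac–Rice formula [23] to the equations $A(z_i)\varphi_i=0$. Here $\|\varphi_i\|^2=k$, and $\varphi_i$ is taken modulo a sign or a phase. By Lemma 1 we may restrict to the open set where the vectors, together with the conjugates of the nonreal ones, have full column rank. There the Gaussian field is nondegenerate. The Jacobian is $|J_i|$ at a real point and $|J_i|^2$ at a nonreal point, where $J_i$ is the determinant of
$$(\xi,\psi)\mapsto\partial_\xi A(z_i)\varphi_i+A(z_i)\psi,\qquad\psi\perp\varphi_i .$$

Let $b$ be an independent Gaussian vector with entries of variance $1/(ND)$, and let $p_{\sigma b}$ be the density of $\sigma b$. The integral of $p_b$ composed with the above map is $1/|J_i|$. In polar coordinates this gives, at a real point,
$$|J_i|=J_i^2\,\sqrt k\int_0^\infty\frac{d\sigma_i}{\sigma_i}\int d\xi_i\,d\psi_i\;p_{\sigma_ib}\big(\partial_{\xi_i}A(z_i)\varphi_i+A(z_i)\psi_i\big), \tag{13}$$
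where $\psi_i\perp\varphi_i$ and $\|\psi_i\|^2=k$. Put $\xi_i=\eta_i/\sqrt N$.

Form a real $N\times K$ matrix $\Phi$ from the pairs $(\varphi_i,\psi_i)$ for real points and $(\operatorname{Re}\varphi_i,\operatorname{Im}\varphi_i)$ for nonreal points. Let $X_a$ be block diagonal, with the respective blocks
$$\begin{pmatrix}u_{ia}&\eta_{ia}\\0&u_{ia}\end{pmatrix},\qquad\begin{pmatrix}\operatorname{Re}u_{ia}&\operatorname{Im}u_{ia}\\-\operatorname{Im}u_{ia}&\operatorname{Re}u_{ia}\end{pmatrix}.$$
Let $\mathbf E_s(X)$ be $E_s$ evaluated at the commuting matrices $X_a/\sqrt N$. Let $\Sigma$ be diagonal, with $\sigma_i$ in position $2i$ for real points and zeros elsewhere.

With independent copies $b_1,\dots,b_m$ of $b$, all the conditions read
$$\big(G_s\Phi\,\mathbf E_s(X)\big)_s=(b_1,\dots,b_m)\Sigma. \tag{14}$$
The rows in block $s$ of the difference of the two sides have covariance $M_s/N$, where
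$$M_s=\mathbf E_s(X)^T\Gamma\,\mathbf E_s(X)+\Sigma^2/D,\qquad\Gamma=\Phi^T\Phi .$$

By orthogonal invariance the integrand depends on $\Phi$ only through $\Gamma$. We may replace $d\Phi$ by $c(N,K)\det\Gamma^{(N-K-1)/2}d\Gamma$, where $d\Gamma$ is the Hilbert–Schmidt volume. Integrating $e^{-N\operatorname{tr}\Gamma/2}$ shows that
$$c(N,K)\sim(2\pi e/N)^{NK/2}(N/4\pi)^{K(K+1)/4}. \tag{15}$$

Let $\gamma\otimes1$ be the soft part of $\Gamma$, and $\gamma^{(i)}$ the $i$th diagonal $2\times2$ block of $\gamma$. The normalisations of $\varphi_i,\psi_i$ and the integrals in (13) give the measure $k^{-n}d\lambda$, where
$$d\lambda=\prod_{i\text{ real}}2\,\delta(\gamma^{(i)}_{11}-1)\delta(\gamma^{(i)}_{12})\delta(\gamma^{(i)}_{22}-1)\,d\eta_i\frac{d\sigma_i}{\sigma_i}\prod_{i\text{ nonreal}}\frac{\delta(\operatorname{tr}\gamma^{(i)}-1)}\pi .$$
Thus
$$R_n=\frac{c(N,K)}{k^nN^{nd}}\Big(\frac N{2\pi}\Big)^{n(D+d-1)}\!\int d\Gamma\,d\lambda\;\frac{\det\Gamma^{(N-K-1)/2}}{\prod_s\det M_s^{N_s/2}}\;\mathbb E\Big[\prod_i|J_i|^2\,\Big|\,(14)\Big]. \tag{16}$$

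*The limit of the integrand.* Write
$$\Gamma=\gamma^{1/2}(1+H/\sqrt N)\gamma^{1/2},\qquad Y_a=\gamma^{1/2}X_a\gamma^{-1/2},\qquad Y_0=\Sigma\gamma^{-1/2},$$
with $H$ hard. Keep $\gamma,H,\eta,\sigma$ fixed. Up to a factor $1+o(1)$,
$$\Big(\frac N{4\pi}\Big)^{K(K+1)/4}\frac{d\Gamma}{\det\Gamma^{(K+1)/2}}=\Big(\frac D{4\pi}\Big)^{m(m+1)/4}\frac{d\gamma}{\det\gamma^{(m+1)/2}}\,dH,$$
where $dH$ is normalised by $\int e^{-\|H\|^2/4}dH=1$. Put $d\nu=\det\gamma^{-(m+1)/2}d\gamma\,d\lambda$.

We have $\gamma^{-1/2}M_s\gamma^{-1/2}=\mathbf E_s(Y)^T(1+H/\sqrt N)\mathbf E_s(Y)+Y_0^TY_0/D$. Expand the logarithms of the determinants. By (6), the terms linear in $H$ cancel and the terms mixing $H$ and $Y$ vanish in the limit. Hence
$$\frac{\det\Gamma^{N/2}}{\prod_s\det M_s^{N_s/2}}\longrightarrow\det\gamma^{(1-d)/2}\exp\Big(-\tfrac14\operatorname{tr}H(1-T)H-\tfrac12\sum_{a=0}^d\|Y_a\|^2\Big). \tag{17}$$
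The integral over $H$ gives $\Delta_+^{-1/2}$.

Condition (14) involves the $G_{sj}$ only on the range of $\Phi$. Therefore $J_i=\pm\det[C_{2i-1}|A'(z_i)]$, with $A'$ independent of the conditioning and of $C_{2i-1}$. The matrix $C_{2i-1}$ consists of the $d$ derivative columns and the columns coming from this range. Lemma 2 applies with $C_{2i}=\bar C_{2i-1}$, and it remains to find the inner products of these columns.

Put $\Phi'=\Phi\gamma^{-1/2}$, which is asymptotically isometric. Given (14), the rows of $G_s\Phi'$ are independent, with covariance $N^{-1}(1-\mathbf E_s\mathbf E_s^T+o(1))$. The law of large numbers gives the following limits, with convergence of all moments.

First, let $h$ range over the hard part of a block column of a $K\times K$ matrix, in the cluster of $i$. By (8), the Gram matrix of the vectors $A(z_i)\Phi'h$ tends to $1-T$ on this space.

Second, by (6), the vectors
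$$g_{al}=\big(G_s\Phi'(e_l\otimes\partial_aE_s)\big)_s,\qquad g_{0l}=\sqrt N\,b_l$$
become orthonormal, and orthogonal to the preceding ones. For $w$ supported in the cluster of $i$, subtracting (14) gives
$$\begin{aligned}A(z_i)\Phi'(w\otimes1)&=\big(G_s\Phi'[1\otimes E_s(z_i)-\mathbf E_s(Y)](w\otimes1)\big)_s+\sum_l(Y_0w)_lb_l\\&=N^{-1/2}\Big(\sum_{a\ge1,\,l}((u_{ia}-Y_a)w)_l\,g_{al}+\sum_l(Y_0w)_l\,g_{0l}+o(1)\Big).\end{aligned} \tag{18}$$

Write $\varphi_i=\Phi'(w_i\otimes1)$. The unit vector $w_i$ is $\gamma^{1/2}e_{2i-1}$ for a real point and $\gamma^{1/2}(e_{2i-1}+\mathrm ie_{2i})$ otherwise. Multiply the $m-1$ soft columns of $C_{2i-1}$ by $\sqrt D$. In the basis $g_{al}$, these and the derivative columns converge to the matrix of
$$c_{2i-1}:(\xi,w)\mapsto\Big(Y_0w,\ \big(\xi_aw_i+(u_{ia}-Y_a)w\big)_{a=1}^d\Big),\qquad w\perp w_i,$$
taken in an orthonormal basis. Put $c_{2i}=\bar c_{2i-1}$.

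The $Kk-m$ hard columns of the $C_l$ contribute $\pm(\operatorname{Pf}q)^{Kk-m}(\Delta_+\Delta_-)^{1/2}$ to the Pfaffian in Lemma 2. This cancels $\Delta_+^{-1/2}$ from (17) and $\Delta_-^{-1/2}$ from Lemma 2, so the block structure disappears. The soft columns contribute the scale $D^{-m(m-1)/2}$. By (11) and (15), all powers of $N$ and $k$ then cancel as well. Since $R_n\ge0$, we are left with
$$\rho_n=a_n\left|\int d\nu\,\det\gamma^{\frac{1-d}2}e^{-\frac12\sum_{a=0}^d\|Y_a\|^2}\int dq\;e^{\frac12\sum_a\operatorname{tr}q^{-1}V_aqV_a}\frac{\operatorname{Pf}(q_{ll'}c_l^Tc_{l'})}{(\operatorname{Pf}q)^{m+d-1}}\right|, \tag{19}$$
where $a_n=(2\pi)^{-n(d-1)}(4\pi)^{-m(m+1)/4}\kappa_n$. For several clusters, $\gamma$ and $q$ are block diagonal and the result factorises.

*Domination.* We must justify the limit under the integral. Put
$$\Lambda=1+\|\Gamma^{-1}\|+\|H\|+|\eta|,\qquad f=\sum_s\theta_s\log\det\big(\mathbf E_s(X)^T\Gamma\,\mathbf E_s(X)\big)-\log\det\Gamma .$$
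Call a quantity *tame* if its norm is at most $C(1+Nf_+)^Ce^{Cf_+}$, where $f_+=\max(f,0)$.

**Lemma 3.** *Locally uniformly on admissible tuples, $Nf\ge-C$ and $\Lambda$ is tame.*

*Proof.* A fixed unitary change of basis diagonalises the nonreal blocks of $X$. Then $\mathbf E_s(X)$ is block upper triangular with diagonal blocks $E_s(\hat z_l)$, where $\hat z_l=v_l/\sqrt N$.

Take block Cholesky factorisations $\Gamma=B^*B$ and $\mathbf E_s(X)^*\Gamma\,\mathbf E_s(X)=B_s^*B_s$, with positive diagonal blocks. The matrix $F_s=B\,\mathbf E_s(X)B_s^{-1}$ is block upper triangular and has orthonormal columns. Comparing diagonal blocks gives
$$f=\sum_lf_{\hat z_l}(B_{ll}^2)-\sum_{s,l}\theta_s\log\det F_{s,ll}^*F_{s,ll},\qquad-\log\det F_{s,ll}^*F_{s,ll}\ge\sum_{j<l}\|F_{s,jl}\|^2 .$$
By (10), $Nf\ge-C$, and each term is at most $f_++C/N$.

Factor $B=SU\varrho$ and $B_s=S_sU_s\varrho$. Here $\varrho$ is a positive diagonal $m\times m$ matrix, $U$ and $U_s$ are unipotent, and $S$ and $S_s$ are block diagonal, with each block of $S$ of determinant one. By (10) and the last display, the following are tame: $S^{\pm1}$, $S_s^{\pm1}$, $\sqrt N(S-1)$, and $\sqrt NF_{s,jl}$ for $j<l$. Moreover
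$$U\,\mathbf E_s(X')=F_s'U_s,\qquad X'=\varrho X\varrho^{-1},\qquad F_s'=S^{-1}F_sS_s .$$
Passing from $X$ to $X'$ only rescales each $\xi_i$, to $\xi_i'$ say.

The matrix $\beta=\sum_{i\text{ real}}\beta_ie_{2i-1,2i}$ commutes with $X'$. We may therefore replace $U,U_s$ in this equation by $\tilde U=U(1-\beta)$ and $\tilde U_s=U_s(1-\beta)$. Choose the $\beta_i$ so that $\tilde U_{2i-1,2i}$ is traceless. For $j<l$ the equation reads
$$\tilde U_{jl}E_s(\hat z_l)+\tilde U_{j,l-1}\partial_{\xi_i'}E_s(\hat z_l)-E_s(\hat z_j)\tilde U_{s,jl}=\sum_{j<j'\le l}F'_{s,jj'}\tilde U_{s,j'l}.$$
The derivative term occurs only if $l=2i$ for a real point $i$.

Proceed by increasing $l$ and, for fixed $l$, decreasing $j$. By induction, $\sqrt N$ times the right side is tame. There are two cases.

- If $(j,l)=(2i-1,2i)$ for a real point, (7) shows that $\sqrt N\xi_i'$, $\sqrt N\tilde U_{jl}$ and $\sqrt N\tilde U_{s,jl}$ are tame.
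- Otherwise move the derivative term to the right. Either the base points differ or $|\hat z_j-\hat z_l|\ge c/\sqrt N$. So (7) shows that $\tilde U_{jl}$, $\tilde U_{s,jl}$ and $\sqrt N$ times the hard part of $\tilde U_{jl}$ are tame.

Since $\psi_i\perp\varphi_i$, the block columns $2i-1$ and $2i$ of $SU=S\tilde U(1+\beta)$ are orthogonal. Hence $|\beta_i|\le\|S\tilde U\|$ is tame. The block columns of $B$ have prescribed norms, so $\varrho^{\pm1}$ is tame. It follows that $\Gamma^{-1}$, $\eta$ and $\sqrt N$ times the hard part of $\Gamma$ are tame. The least eigenvalue of $\gamma$ is at least that of $\Gamma$, so $H$ is tame too. ∎

The quotient of determinants in (16) is at most
$$C\Lambda^Ce^{-Nf/2}\big(1+c|\sigma|^2/(N\Lambda^2)\big)^{-cN}.$$
By Lemma 3 this is at most $C_p(\Lambda+|\sigma|)^{-p}$, for every $p$ and all large $N$.

Conditioning on (14) decreases Gaussian covariances. By the first line of (18), all rescaled columns of the $C_l$ thus have moments bounded by powers of $\Lambda+|\sigma|$. The changes of basis and of variables also cost only powers of $\Lambda$. At a real point $(\xi_i,\psi_i)$ is mapped to $\sigma_ib_{2i}$, so the rescaled $C_{2i-1}$ has a singular value at most $\sigma_i\sqrt N|b_{2i}|$. Lemma 2 now gives
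$$\mathbb E\Big[\prod_i|J_i|^2\,\Big|\,(14)\Big]\le C\kappa(D)D^{-m(m-1)/2}(\Lambda+|\sigma|)^C\prod_{i\text{ real}}\sigma_i^2. \tag{20}$$
The matrix $\gamma$ ranges over a bounded set, and the factors $\sigma_i^2$ make $d\sigma_i/\sigma_i$ integrable at zero. Dominated convergence proves Theorem 1.

## 5. 1- and 2-point densities and the Poisson law

For $n=1$ the inner integral in (19) is $\pm e^{|u|^2}(\operatorname{vol}c_1)^2$, and $a_1=(2\pi)^{-d}/\sqrt8$.

At a real point we have $\gamma=1$ and
$$d\nu=\sqrt8\,d\eta\,\frac{d\sigma}\sigma,\qquad\operatorname{vol}c_1=\sigma,\qquad\sum_a\|Y_a\|^2=2|u|^2+|\eta|^2+\sigma^2 .$$
At a nonreal point put $\det\gamma=1/4t^2$ with $t\ge1$. After the angular integration,
$$d\nu=2\sqrt8\,dt,\qquad\operatorname{vol}c_1=2|y|,\qquad\sum_a\|Y_a\|^2=2|u|^2+4|y|^2(t^2-1).$$
This proves (4). For $d=1$ the second formula in (4) is the expression $\sqrt{2/\pi}\,|y|e^{2y^2}\operatorname{erfc}(\sqrt2|y|)$ of [6].

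By Theorem 1, the $\rho_n$ may be computed for the pencil (1) at $o=0$. For $d=1$, Forrester and Mays [8, Section 4] proved that all scaled real, complex and crossed correlations of this pencil converge to the bulk correlations of the real Ginibre ensemble. This gives (ii), the unit of length being fixed by (4).

*Two counting problems.* We now use the Kac–Rice formula for (1) without the device (13). The matrix $\Phi$ has $\ell=n_R+2n_C$ columns, $\gamma=\Phi^T\Phi$, and a real point contributes a $1\times1$ block to $X_a$. Let $v_1,\dots,v_\ell$ be the joint eigenvalues of the $X_a$, and put $z_l=v_l/\sqrt N$. The orthonormal eigenvectors $\epsilon_l$ have the form $e_j$ or $(e_j\pm\mathrm ie_{j+1})/\sqrt2$. Thus $\bar\epsilon_l=\vartheta\epsilon_l$ for a diagonal matrix of signs $\vartheta$.

We compare two quantities $I_e$, for $e=d$ and $e=0$.

- $I_d$ is $R_n$ for the pencil (1).
- $I_0$ refers to a pencil of the same form and variance, but of size $(N-\ell)\times(N-\ell+1)$. It is the mean number of tuples of linearly independent kernel lines at the *prescribed* points $z_l$.

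At a prescribed point the second pencil almost surely has exactly one kernel line. Dependence of these lines is an algebraic condition. It does not hold identically, because the integral (21) below is positive. Hence $I_0=1$.

Let $p_e\times p_e'$ be the size of the pencil, and let $A_e'$ be its restriction to the orthogonal complement of the range of $\Phi$. Put $g=(G_1\Phi,\dots,G_d\Phi)$, a map on $\mathbb C^\ell\otimes\mathbb C^d$. Under the conditioning,
$$A(z_l)\Phi\epsilon_j=N^{-1/2}g\big(\epsilon_j\otimes(v_l-v_j)\big).$$
Let $t_l^0$ have the columns $\epsilon_j\otimes(v_l-v_j)$ for $j\ne l$. Let $t_l^d$ have in addition the $d$ columns $\epsilon_l\otimes e_a$. The calculation leading to (16) gives
$$I_e=P_e\int d\mu\,\det\gamma^{\frac{1-e-\ell}2}\det\Big(1+\frac1N\sum_{a=1}^dY_a^TY_a\Big)^{-p_e/2}\,\mathbb E\prod_{l=1}^\ell\big|\det[g\,t_l^e|A_e'(z_l)]\big|, \tag{21}$$
$$P_e=c(p_e',\ell)\,(N/2\pi)^{p_e\ell/2}N^{-(e+\ell-1)\ell/2}\,2^{(e-1)n_C}.$$
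Here $d\mu$ is $\det\gamma^{-(\ell+1)/2}d\gamma$, times $\delta(\gamma^{(i)}-1)$ for each real point and $\pi^{-1}\delta(\operatorname{tr}\gamma^{(i)}-1)$ for each nonreal point. The factor $\det\gamma^{-\ell/2}$ and the power of $2$ come from using the vectors $\Phi\epsilon_j$ in place of orthonormal ones.

In (21), $g$ has its conditional law. It is independent of $A_e'$, and $g^Tg\to\gamma\otimes1$. By (15),
$$P_d/P_0\longrightarrow(2\pi)^{-dn_R/2}\pi^{-dn_C}. \tag{22}$$

For deterministic $C_l$ put $Z_e(C_1,\dots,C_\ell)=\mathbb E\prod_l|\det[C_l|A_e'(z_l)]|$. Let $s_N$ be the mean of $\prod_l|\det A''(z_l)|$ for a square pencil $A''$ of size $N-\ell$. We claim that for large $N$
$$Z_e(C_1,\dots,C_\ell)\asymp s_N\prod_l\operatorname{vol}C_l, \tag{23}$$
with constants depending only on $d$ and $\ell$.

To see this, take $C_l$ with orthonormal columns, and let $\mathcal K_l$ be an orthonormal basis of $\ker A_e'(z_l)^T$. Multiplying $A_e'$ by an independent Haar orthogonal matrix $O$ preserves its law, and
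$$|\det[C_l|OA_e'(z_l)]|=\operatorname{vol}A_e'(z_l)\,|\det C_l^TO\mathcal K_l| .$$
The product of the last determinants is a nonzero homogeneous polynomial in a block of $O$ of fixed size, and it ranges over a compact family of such polynomials. The block, multiplied by $\sqrt N$, converges with all moments to a Gaussian matrix. So the mean modulus of this product is comparable to a fixed power of $N$.

This proves (23) with some constant in place of $s_N$. To identify it, take coordinate vectors for the $C_l$ if $e=d$. If $e=0$, take $\ell-1$ further independent columns of the pencil and average over them.

The spectral projectors of the $Y_a$ are fixed polynomials in the $Y_a$. Their squared norms are $(\epsilon_l^*\gamma\epsilon_l)(\epsilon_l^*\gamma^{-1}\epsilon_l)$. Hence $\|\gamma^{-1}\|\le C(1+\|Y\|)^C$, where $\|Y\|^2=\sum_a\|Y_a\|^2$. The second determinant factor in (21) is at most $(1+\|Y\|^2/N)^{-p_e/2}$ and tends to $e^{-\|Y\|^2/2}$. By (23), the integrands divided by $s_N$ are therefore dominated.

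*Two real points.* Let their distance be $\delta$, and put $\gamma_{12}=t/\sqrt{1+t^2}$. Then
$$d\mu=\sqrt2\,dt,\qquad\det\gamma=(1+t^2)^{-1},\qquad\|Y\|^2=|v_1|^2+|v_2|^2+\delta^2t^2 .$$
The volumes of $gt_l^d$ and $gt_l^0$ tend to $\delta\det\gamma^{1/2}$ and $\delta$. Since $R_2=I_d/I_0$, equations (21)–(23) give
$$\rho_2\asymp\frac{\int(1+t^2)^{(d-1)/2}e^{-\delta^2t^2/2}\,dt}{\int(1+t^2)^{1/2}e^{-\delta^2t^2/2}\,dt}\asymp(1+1/\delta)^{d-2}.$$
This is (iv).

*The duality for $d=2$.* Define $\zeta_N(\gamma)=s_N^{-1}Z_0(\hat gt_1^0,\dots,\hat gt_\ell^0)$, where $\hat g$ is any real matrix with $\hat g^T\hat g=\gamma\otimes1$. By orthogonal invariance the choice does not matter. By multilinearity and (23), $Z_0/s_N$ is Lipschitz on bounded sets, uniformly in $N$. Therefore
$$\frac{I_0}{P_0s_N}=\int d\mu\,\det\gamma^{(1-\ell)/2}e^{-\|Y\|^2/2}\zeta_N(\gamma)+o(1). \tag{24}$$
By (23) this integral is bounded away from zero.

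For $I_2$, put $S=(g^Tg)^{1/2}$. Split $A_2'(z)$ into its $2\ell$ rows $B(z)$ along the orthonormal frame $gS^{-1}$ and its remaining rows $M(z)$. The pencil $M^T$ has size $(N-\ell)\times(N+1-2\ell)$. It has the law of $A_0'$, and it is independent of $B$ and $g$.

Let $\mathcal J$ be the rotation by $\pi/2$, so that $\det[v|v']=(\mathcal Jv)^Tv'$ on $\mathbb C^2$. This is the step that needs $d=2$. Eliminate the columns of $t_l^2$ in each plane $\epsilon_j\otimes\mathbb C^2$, and then transpose:
$$\left|\det\begin{pmatrix}St_l^2&B(z_l)\\0&M(z_l)\end{pmatrix}\right|=\det S\;\Big|\det\big[B(z_l)^TS^{-1}(\vartheta\otimes\mathcal J)\,t_l^0\,\big|\,M(z_l)^T\big]\Big|. \tag{25}$$

Now $\det S\to\det\gamma$, $B(z_l)-B(0)\to0$ and $B(0)B(0)^T\to1$. Thus the Gram matrix of $B(0)^TS^{-1}(\vartheta\otimes\mathcal J)$ tends to $\tilde\gamma\otimes1$, where $\tilde\gamma=\vartheta\gamma^{-1}\vartheta$. Uniform integrability follows from (23), because $\det S$ times the volume of the first $\ell-1$ columns on the right of (25) is at most $C\|B(z_l)\|^{\ell-1}\|S\|^{\ell+1}$. Multiplying (25) over $l$, we obtain
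$$\frac{I_2}{P_2s_N}=\int d\mu\,\det\tilde\gamma^{(1-\ell)/2}e^{-\|Y\|^2/2}\zeta_N(\tilde\gamma)+o(1). \tag{26}$$

The map $\gamma\mapsto\tilde\gamma$ preserves $\|Y\|^2=\sum_a\operatorname{tr}\gamma X_a\gamma^{-1}X_a^T$, since $X_a^T=\vartheta X_a\vartheta$.

The integrand in (24) is unchanged when the columns of $\Phi$ belonging to one point are multiplied by a positive number, because each $\epsilon_j$ occurs in exactly $\ell-1$ of the $t_l^0$. The measure $d\mu$ is the quotient of the invariant measure on positive matrices by these scalings. It is therefore preserved by $\gamma\mapsto\tilde\gamma$ as well.

So the integrals in (24) and (26) are equal. Since $I_0=1$, equation (22) gives (5).

## 6. Counting eigenvalues

To pass from densities at distinct points to counts, we must exclude clusters of very close eigenvalues. Call an eigenvalue *$\varepsilon$-isolated* if no other eigenvalue lies within distance $\varepsilon/\sqrt N$.

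**Lemma 4.** *The contribution to $R_n$ of tuples whose first point is not $\varepsilon$-isolated tends to zero as $N\to\infty$ and then $\varepsilon\to0$. This holds locally uniformly in the admissible tuple and the regular base point.*

*Proof.* In the matrix defining $J_1$, replace $A(z_1)$ by $A(z)$ on $\varphi_1^\perp$, and replace the column $\partial_aA(z_1)\varphi_1$ by $A(z)\varphi_1$. Call the determinant $F_a(z)$. The holomorphic map $F=(F_1,\dots,F_d)$ vanishes at every eigenvalue, and
$$F(z)=J_1\,(z-z_1)+O(|z-z_1|^2).$$
Let $F_*$ be the supremum of $\sqrt N|F|$ on $|z-z_1|\le N^{-1/2}$. If $z_1$ is not $\varepsilon$-isolated, the Schwarz lemma gives $|J_1|\le2\varepsilon F_*$.

Insert the indicator of this event into (16). By the domination in Section 4, the region outside a large compact set of $(\gamma,H,\eta,\sigma)$ contributes arbitrarily little. On the compact set, bound $|J_1|^2$ by $4\varepsilon^2F_*^2$. The mean value inequality bounds $F_*^2$ by a constant times the average of $N|F(z)|^2$ over the doubled ball.

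Apply Lemma 2 to $|F_a(z)|^2\prod_{i>1}|J_i|^2$, with $z,\bar z$ as the first two points. Compared with $J_1$, the determinant $F_a$ has one derivative column fewer and one soft column more. By (18) that column is $O(N^{-1/2})$, which compensates the factor $N$. The conditional expectation thus has the order (20), and the compact set contributes $O(\varepsilon^2)$. ∎

Let $d=2$, and restrict to a compact subset of the space in Theorem 2(iii). Tuples of distinct $\varepsilon$-isolated points lie in a compact set of admissible tuples. By (5) and Lemma 4, their factorial moment measures converge to those of the Poisson process if $\varepsilon=\varepsilon_N\to0$ slowly enough. The expected number of discarded points tends to zero. The Poisson process is determined by its moments, so Theorem 2 is proved.

For Theorem 3, a partition of unity lets us assume that $\phi\ge0$ has small support. By (7), distinct points of the support then have no intertwiners. Let $\mathcal N$ be the normalised sum in the theorem and $I$ its claimed limit. Let $\mathcal N_\varepsilon$ be the part of the sum over $\varepsilon$-isolated points. By Theorem 1, (4) and Lemma 4,
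$$\mathbb E\mathcal N\to I,\qquad\omega(\varepsilon):=\limsup_N\mathbb E(\mathcal N-\mathcal N_\varepsilon)\to0\quad(\varepsilon\to0).$$

By the factorisation in Theorem 1, pairs at distance at least $\delta$ contribute at most $I^2+o(1)$ to $\mathbb E\mathcal N_\varepsilon^2$. A real ball of radius $\delta$ contains at most $C(1+\delta\sqrt N/\varepsilon)^d$ isolated points, so the remaining pairs contribute at most $C(\delta/\varepsilon)^d+o(1)$. Letting $\delta\to0$ gives
$$\limsup_N\mathbb E(\mathcal N_\varepsilon-I)^2\le2I\,\omega(\varepsilon).$$
Letting $\varepsilon\to0$ proves Theorem 3.

## 7. Conclusion

The real Ginibre correlations are the first member of a family indexed by the number of spectral parameters. Each member is universal among the Gaussian problems (2) at regular real points, because the two Gaussian fluctuation determinants cancel against the Kac–Rice Jacobian. For two parameters, transposition turns the eigenvalue problem into the problem of finding a kernel which always exists, and all correlations vanish in the limit.

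We have not treated non-Gaussian entries, matrices with nonzero mean, or points which fail to be regular. For $d\ge3$ we have proved convergence of the densities at distinct points, but not that they determine a unique point process.

## References

[1] J. Ginibre, J. Math. Phys. **6**, 440 (1965)

[2] N. Lehmann and H.-J. Sommers, Phys. Rev. Lett. **67**, 941 (1991)

[3] A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. **7**, 247 (1994)

[4] A. Edelman, J. Multivariate Anal. **60**, 203 (1997)

[5] P. J. Forrester and T. Nagao, Phys. Rev. Lett. **99**, 050603 (2007)

[6] H.-J. Sommers, J. Phys. A **40**, F671 (2007), arXiv:0706.1671

[7] A. Borodin and C. D. Sinclair, Commun. Math. Phys. **291**, 177 (2009)

[8] P. J. Forrester and A. Mays, Probab. Theory Relat. Fields **154**, 1 (2012), arXiv:0910.2531

[9] T. Tao and V. Vu, Ann. Probab. **43**, 782 (2015)

[10] M. Osman, *Bulk universality for real matrices with independent and identically distributed entries*, arXiv preprint (2024)

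[11] B. Shapiro and M. Shapiro, Proc. Steklov Inst. Math. **267**, 248 (2009)

[12] M. E. Hochstenbach, T. Košir and B. Plestenjak, Numer. Linear Algebra Appl. **31**, e2540 (2024)

[13] G. Kempf and L. Ness, Lecture Notes in Math. **732**, 233 (1979)

[14] A. D. King, Quart. J. Math. **45**, 515 (1994)

[15] P. Bürgisser and A. Lerario, arXiv:1612.06893

[16] A. Lerario and L. Mathis, arXiv:1912.08291

[17] P. Bleher, B. Shiffman and S. Zelditch, Invent. Math. **142**, 351 (2000)

[18] P. Bleher and X. Di, Int. Math. Res. Not. **2004**, 2443 (2004)

[19] Y. V. Fyodorov, arXiv:2506.21058

[20] G. Akemann, M. J. Phillips and H.-J. Sommers, arXiv:0810.1458

[21] R. Tribe and O. Zaboronski, arXiv:2308.06841

[22] Y. V. Fyodorov, Commun. Math. Phys. **363**, 579 (2018)

[23] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Chapter 6
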